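# EQUIVALENCE OF GRAMMARS INFERRED FROM A DERIVATION WITH ONE NONTERMINAL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A derivation reveals much about the grammar behind it, but not everything. The step $SS\Rightarrow SaS$, for example, may be due either to $S\to Sa$ or to $S\to aS$. Horváth, Kinber, Salomaa and Yu [5] asked whether one can decide the equivalence of two context-free grammars inferred from the same derivations.

Their answer is negative. Its strongest form, Theorem 4 of [5], concerns a single proper derivation with only one ambiguous step, a step that does not increase the number of nonterminals. They also observe that two terminal letters suffice and that the positive instances are not recursively enumerable. Their derivations have two arbitrary linear grammars built into them. Thus the number of nonterminals, the number of steps and the number of nonterminal-increasing steps all grow with the instance.

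We show that none of this growth is needed. We construct one *fixed* derivation

$$S\Rightarrow SS\Rightarrow SaS\Rightarrow aaaS\Rightarrow\cdots\Rightarrow\alpha S\alpha' \tag{1}$$

with *one nonterminal* $S$ and two terminals $a,b$. Only its second step is ambiguous, and only its first step increases the number of nonterminals. Let it be completed by a last step $\alpha S\alpha'\Rightarrow\alpha w\alpha'$. Then it is undecidable, given the terminal word $w$, whether the two inferred context-free grammars are equivalent. The numbers of nonterminals, terminals, ambiguous steps and nonterminal-increasing steps are all the least possible for a proper derivation.

Outside [5], the closest earlier work known to us concerns transducers and finite substitutions. It begins with Griffiths [2] and continues with a theorem of Lisovik (see [3]) and with [6]. Kunc [7] proved that it is undecidable whether three finite languages satisfy $K^nM=L^nM$ for all $n\ge0$. This already implies that equivalence of linear grammars with one nonterminal is undecidable: compare the grammar $S\to uSy$ $(u\in K)$, $S\to m$ $(m\in M)$, where $y$ is a new letter, with its analogue for $L$. However, that statement bounds neither the size of the two grammars nor the difference between them, and the problem becomes trivial when $M$ is a single word.

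Our two grammars differ only by the production $S\to aS$, and all productions but one are independent of the instance. In a variant of the construction they are linear and have $S\to aa$ as their only terminating production. We take two ideas from the work just mentioned. The automaton of Section 3 is essentially that of Griffiths. The representation of a state by the place at which a block of letters is cut is familiar from the study of finite substitutions, see [3].

We also answer a question left open after Theorem 4 of [5]. The grammars inferred there are ambiguous even when the input grammars are not, and it is asked whether this can be avoided. It can, if several nonterminals are allowed. With one nonterminal and one ambiguous step, which is nonterminal-nonincreasing, equivalence of unambiguous inferred grammars is decidable.

Section 2 fixes the terminology. Sections 3 and 4 contain the construction, and Section 5 proves the main result. Section 6 gives the variant with one terminating production, and Section 7 deals with ambiguity.

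**2. Definitions.** Standard notions are as in [4], and those concerning inference are taken from [5]. Throughout, *grammars and productions are context-free*. The empty word is $\lambda$. A production is *terminating* if its right side contains no nonterminal.

A *derivation* is a sequence $\alpha_1\Rightarrow\cdots\Rightarrow\alpha_k$, $k\ge2$, of words in which every word except possibly the last contains a nonterminal. It is *proper* if it begins with the start symbol $S$ and ends with a terminal word. A production $A\to\gamma$ is *inferred* from a step if that step can be written as $\delta A\delta'\Rightarrow\delta\gamma\delta'$. A grammar is inferred from a derivation if its production set arises by choosing one inferred production for each step.

A step is *ambiguous* if two different productions can be inferred from it. (As in the proofs of Theorems 3 and 4 of [5], only context-free productions are counted.) The *order* of a derivation is the number of its ambiguous steps. A step is *nonterminal-increasing* if it raises the number of occurrences of nonterminals, and *nonterminal-nonincreasing* otherwise.

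For example,

$$S\Rightarrow SS\Rightarrow SaS\Rightarrow baS\Rightarrow bab$$

is a proper derivation of order one. The two grammars inferred from it generate $b\{a,b\}^*$ and $\{a,b\}^*b$.

A set is $\Pi_1$-*complete* if its complement is a recursively enumerable set that is complete under many-one reductions. Such a set is not recursively enumerable, and in particular not decidable.

**3. A fixed automaton.** We start from the textbook reduction of Turing machine acceptance to the modified Post correspondence problem [4, Section 8.5]. For a machine with initial state $q_0$ and an input $w$, its first pair is $(\#,\#q_0w\#)$. The other pairs consist of nonempty words and depend on the machine alone. The input is accepted if and only if there is a solution that uses the first pair at the beginning and nowhere else.

Fix a machine accepting a complete recursively enumerable set, cancel the initial $\#$, and take mirror images. We obtain fixed nonerasing morphisms $g,h:Y_0^*\to X_0^*$ such that

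$$H=\{z\in X_0^+\mid g(v)z=h(v)\text{ for some }v\in Y_0^*\}$$

is a complete recursively enumerable set.

Let $X=X_0\cup\{d\}$ and $Y=Y_0\cup\{x'\mid x\in X\}$, where the added letters are new and $X,Y$ are disjoint. Extend the morphisms by

$$g(x')=x\quad(x\in X_0),\qquad g(d')=dd,\qquad h(x')=d\quad(x\in X).$$

For $z=x_1\cdots x_k\in X_0^+$ put $v_z=x_1'\cdots x_k'(d')^k$. Then $g(v_z)=zd^{2k}$ and $h(v_z)=d^{2k}$. Consequently,

$$z\in H\quad\text{if and only if}\quad g(vv_z)=h(vv_z)\text{ for some }v\in Y_0^*. \tag{2}$$

Let $\ell$ be the greatest length of the words $g(y),h(y)$ with $y\in Y$. A *label* is a pair $(u,y)$ with $u\in X^+$, $|u|\le\ell$ and $y\in Y$. Our automaton has six states $p,r,s,f_1,f_2,f_3$. The initial states are $r,s$, and the final states are $f_1,f_2,f_3$. Its transitions with label $(u,y)$ are the following.

| Transition | Condition |
|---|---|
| $p\to p$ | $y\in Y_0$ and $u=g(y)$ |
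| $r\to r$ and $f_2\to f_2$ | none |
| $s\to s$ | $u=h(y)$ |
| $s\to f_1$ | $u$ is shorter than $h(y)$ |
| $s\to f_2$ | $u\ne h(y)$, and the two words have equal length |
| $s\to f_3$ | $u$ is longer than $h(y)$ |
| $f_1\to f_1$ | $u$ is not longer than $h(y)$ |
| $f_3\to f_3$ | $u$ is not shorter than $h(y)$ |

The *value* of a path with labels $(u_1,y_1),\dots,(u_m,y_m)$ is $(u_1\cdots u_m,\ y_1\cdots y_m)$. A path is *successful* if it leads from an initial state to a final one.

**Lemma 1.** *For $v\in Y^*$, the pair $(g(v),v)$ is the value of a successful path if and only if $g(v)\neq h(v)$.*

*Proof.* A successful path begins in $s$. If it has the value $(g(v),v)$ and ends in $f_1$ or $f_3$, then $g(v)$ and $h(v)$ differ in length. If it ends in $f_2$, they have different prefixes of equal length.

Conversely, let $v=y_1\cdots y_m$ and $g(v)\ne h(v)$. Since $m\le|g(v)|\le\ell m$, we can write $g(v)=u_1\cdots u_m$ so that either $1\le|u_i|\le|h(y_i)|$ for all $i$, or $|h(y_i)|\le|u_i|\le\ell$ for all $i$. Read the labels $(u_i,y_i)$ starting in $s$. At the first $i$ with $u_i\neq h(y_i)$ a final state is entered, and that state has loops for all the remaining labels. ∎

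**4. Basic construction.** Identify the states with the numbers $1,\dots,6$, and put $n=7$. For the time being the terminal alphabet is $\Gamma=X\cup Y\cup\{a,c,\#\}$, where $a,c,\#$ are new letters. The *lead* of a word is its longest prefix belonging to $\{a,c\}^*$.

Let $\mu$ be the morphism defined by $\mu(x)=xc^{2n}$ for $x\in X$. For $u\in X^+$, let $\bar u$ be $\mu(u)$ with its last factor $c^{2n}$ removed. For $v=y_1\cdots y_m\in Y^*$, put $\rho(v)=ay_m\cdots ay_1$.

The plan is to pass a state $q$ from one production to the next by cutting a block $c^{2n}$ into $c^{2n-q}$ and $c^q$. With a single nonterminal, we cannot prevent two productions from disagreeing about $q$. We therefore add productions that explain every such disagreement, in every state, but cannot be used in a correctly formed word.

A *head* is a word $a^ec^i$ with $0\le e\le3$ and $0\le i\le n$. Seven heads are called *restricted*:

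- for each state $q$, the head $c^q$, which *carries* the state $q$;
- the head $ac^p$, which carries the two initial states $r$ and $s$.

In particular, $\lambda$ and $c^n$ are unrestricted heads.

There are two kinds of *bodies*. In their definition, $(u,y)$ ranges over the labels and $q$ over the states. The *guarded* bodies are

$$\langle u,y,q\rangle=\bar u\,c^{2n-q}Say\qquad\text{and}\qquad\#S\#.$$

The *free* bodies are

$$\bar u\,c^tSay\qquad(0<t<n\ \text{ or }\ 2n<t<3n), \tag{3}$$

$$\bar u\,c^ta^ec^iSy\qquad(n<t<2n,\quad e\in\{1,2\},\quad0\le i\le n). \tag{4}$$

Every body begins with a letter of $X\cup\{\#\}$. For a head $\eta$ and a body $\beta$, the production $S\to\eta\beta$ is called *standard* in the following three cases:

(i) $\eta$ is unrestricted or $\beta$ is free;

(ii) $\beta=\langle u,y,q\rangle$, and a transition labelled $(u,y)$ leads from a state carried by $\eta$ to $q$;

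(iii) $\beta=\#S\#$, and $\eta$ carries a final state.

Let $P_0$ consist of the standard productions and of

$$S\to aa,\qquad S\to Sa,\qquad S\to aaS.$$

This is a fixed finite set. All its productions other than $S\to aa$ have exactly one $S$ on the right side.

For $z\in X_0^+$ there are two *special* productions,

$$S\to c^p\,\mu(g(v_z))\,\#\sigma\#\,\rho(v_z),\qquad\text{where }\sigma=aa\text{ or }\sigma=S. \tag{5}$$

A *$z$-grammar* consists of $P_0$, one of the two productions (5) and, optionally, $S\to SS$. We treat the four $z$-grammars together. Until the end of Lemma 6, one of them is fixed and $L$ denotes its language.

Call $\tau\in\Gamma^*$ a *tail* if $L\tau\subseteq L$. The tails form a monoid. It contains $a$, and it contains $L$ when $S\to SS$ is present. We write $\gamma(V)$ for the result of substituting $V$ for $S$ in $\gamma$.

A *stem* is a word $\beta(V)\tau$, where $\beta$ is a body, $V\in L$ and $\tau$ is a tail. A stem is *free* if it has at least one such representation with $\beta$ free. For every stem $R$, every $k\ge0$ and every $i$ with $0\le i\le n$,

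$$a^kc^iR\in L\quad\text{if }R\text{ is free or }a^kc^i\text{ is not a restricted head.} \tag{6}$$

For $k\le3$ this follows from (i). Larger values of $k$ are reached from $k=2,3$ by $S\to aaS$.

For $v=y_1\cdots y_m$, a *$v$-ending* is a word $ay_m\tau_m\cdots ay_1\tau_1$ in which the $\tau_i$ are tails. Thus $\rho(v)$ is a $v$-ending, and the only $\lambda$-ending is $\lambda$.

**Lemma 2.** *Let a nonempty path of value $(u,v)$ lead from a state carried by $\eta$ to a state $q$. If $c^qR\in L$ and $\theta$ is a $v$-ending, then $\eta\,\mu(u)R\,\theta\in L$.*

*Proof.* For a path with the single label $(u,y)$ and for $\theta=ay\tau$, case (ii) gives

$$\eta\,\bar u\,c^{2n-q}(c^qR)\,ay\tau=\eta\,\mu(u)R\,\theta\in L.$$

For a longer path, apply this to its transitions from the last to the first. At the first transition use the head $\eta$. At any other transition use $c^{q'}$, where $q'$ is the state that the transition leaves. ∎

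**Lemma 3.** *Every word $W\in L$ either equals $a^k$ with $k\ge2$, or has both of the following forms:*

(a) *$W=a^j\gamma(V)\tau$, where $j\geq 0$, the production $S\to\gamma$ is standard or special, $V\in L$ and $\tau$ is a tail;*

(b) *$W=a^kc^iR$, where $k\ge0$, $0\le i\le n$ and $R$ is a stem.*

*Proof.* We obtain (a) by induction on the derivation tree. There is nothing to prove if the production at the root is standard, special or $S\to aa$. The production $S\to Sa$ extends the tail or the power of $a$, and $S\to aaS$ extends the initial power of $a$. Suppose the production at the root is $S\to SS$, so that $W=W_1W_2$ with $W_1,W_2\in L$. If $W_1$ is a power of $a$, it joins the initial power of $a$ in $W_2$. Otherwise $W_2$ joins the tail of $W_1$.

For a standard production, (b) is immediate from (a). For a special production, write $v_z=yv'$ with $y\in Y$, and note that $v'\neq\lambda$. For some $U\in L$, the word $\gamma(V)$ equals $c^p\mu(g(v_z))\#U\#\rho(v_z)$. This is $c^p\beta(V')$, where

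$$\beta=\langle g(y),y,f_2\rangle,\qquad V'=c^{f_2}\mu(g(v'))\,\#U\#\,\rho(v').$$

We have $V'\in L$ by (iii) and Lemma 2, applied to loops at $f_2$. Hence (b) holds in this case too. ∎

The next lemma states that every disagreement is explained by a free body.

**Lemma 4.** *Let $R=\beta(V)\tau$, where $\beta=\langle u,y,q\rangle$, $V\in L$ and $\tau$ is a tail. If the lead of $V$ is not $c^q$, then $R$ is a free stem.*

*Proof.* Put $t=2n-q$. Then $n<t<2n$ and $R=\bar u\,c^tVay\tau$. By Lemma 3, $V$ is $a^k$ with $k\ge2$, or $a^kc^iR'$ with $0\le i\le n$ and $R'$ a stem. If $k=0$, the assumption says that $t+i\ne2n$. The following table therefore covers all cases. In each of them $R=\beta'(V')\tau$.

| $V$ | $\beta'$ | $V'$ |
|---|---|---|
| $c^iR'$, with $t+i>2n$ | $\bar u\,c^{t+i}Say$ | $R'$ |
| $c^iR'$, with $t+i<2n$ | $\bar u\,c^{t+i-n}Say$ | $c^nR'$ |
| $a^kc^iR'$, with $k\in\{1,2\}$ | $\bar u\,c^ta^kc^iSy$ | $R'a$ |
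| $a^kc^iR'$, with $k\ge3$ | $\bar u\,c^taSy$ | $a^{k-1}c^iR'a$ |
| $a^k$ | $\bar u\,c^taSy$ | $a^k$ |

Since $n<t+i<3n$, the first two bodies have the form (3). The others have the form (4). In the first four rows $V'\in L$ by (6) and $La\subseteq L$. In the last row $V'=V$. ∎

**5. Undecidability for one nonterminal.** Adding $S\to aS$ to a $z$-grammar leaves its language unchanged exactly when $aL\subseteq L$. Necessity is clear, and sufficiency follows by induction on derivation trees. We now determine when this inclusion holds.

**Lemma 5.** *If $z\in H$, then $aL\not\subseteq L$.*

*Proof.* For arbitrary $u\in X^*$ and $v\in Y^*$, put $[u,v]=\mu(u)\#aa\#\rho(v)$. We first prove the following assertion by induction on $|u|$.

(∗) *If $\eta\ne c^p$ is a restricted head and $\eta[u,v]\in L$, then a path of value $(u,v)$ leads from a state carried by $\eta$ to a final state.*

Consider the first production in a derivation of $\eta[u,v]$. Every word of $L$ contains $aa$, because the right side of every terminating production does. The word $\eta[u,v]$ contains $aa$ only once, so the production is not $S\to SS$. The word neither begins with $aa$ nor ends with $a$, which excludes $S\to aa$, $S\to Sa$ and $S\to aaS$. Its lead is $\eta\ne c^p$, which excludes the special production. Hence the production is a standard one, $S\to\eta\beta$, with the same head $\eta$.

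If $u=\lambda$, then $\beta$ begins with $\#$, and so $\beta=\#S\#$. The word then ends in $\#$, whence $v=\lambda$. By (iii), $\eta$ carries a final state, and the empty path is as required.

Let $u\neq\lambda$. Then $\beta\ne\#S\#$. Nor has $\beta$ the form (4), since no $a$ precedes the first $\#$ in $[u,v]$. Thus $\beta=\bar u_1c^tSay$ for some label $(u_1,y)$ and some $t$. Comparing the words, we obtain

$$u=u_1u',\qquad v=yv',\qquad t\le2n,\qquad c^{2n-t}[u',v']\in L.$$

By Lemma 3 no word of $L$ begins with $c^{n+1}$, so $t\ge n$. This excludes the form (3). Hence $\beta=\langle u_1,y,q\rangle$ with $q=2n-t$. By (ii), a transition labelled $(u_1,y)$ leads from a state carried by $\eta$ to $q$. Since $\eta$ does not carry $p$, and $p$ is entered from no other state, $q\ne p$. The induction hypothesis applies to $c^q[u',v']$, and (∗) follows.

Now let $z\in H$. By (2), there is a word $v_0\in Y_0^*$ such that $v=v_0v_z$ satisfies $g(v)=h(v)$. Apply the productions $S\to c^p\langle g(y),y,p\rangle$ for the successive letters $y$ of $v_0$, then the special production and, if $\sigma=S$, finally $S\to aa$. This derives

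$$W=c^p[g(v),v].$$

If $aW$ were in $L$, then (∗) with $\eta=ac^p$ would give a successful path of value $(g(v),v)$. This contradicts Lemma 1. ∎

**Lemma 6.** *If $z\notin H$, then $aL\subseteq L$.*

*Proof.* Let $W\in L$. If $W$ is a power of $a$, then $aW=Wa\in L$. Otherwise $W$ has the form (b) of Lemma 3. The only restricted head beginning with $a$ is $ac^p$. Hence (6) gives $aW\in L$, unless the lead of $W$ is $c^p$.

We claim that every $W\in L$ with lead $c^p$ can be written as

$$W=c^p\,\mu(g(v))\,R\,\theta, \tag{7}$$

where $v\in Y_0^*$, the word $\theta$ is a $v$-ending, and $R$ is either a free stem or a word

$$\mu(g(v_z))\,\#U\#\,\rho(v_z)\,\tau\qquad(U\in L,\ \tau\text{ a tail}). \tag{8}$$

We use induction on $|W|$. Lemma 3(a) gives $W=\gamma(V)\tau$. If $S\to\gamma$ is special, take $v=\lambda$. Otherwise $S\to\gamma$ is standard and $\gamma=c^p\beta$ for a body $\beta$. If the stem $\beta(V)\tau$ is free, again take $v=\lambda$.

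In the remaining case $\beta$ is guarded. Since $p$ is not final, (ii) applies and gives $\beta=\langle g(y),y,p\rangle$ with $y\in Y_0$. By Lemma 4, the shorter word $V$ also has the lead $c^p$. So $V=c^p\mu(g(v'))R\theta'$ as in (7), and

$$W=c^p\,\mu(g(yv'))\,R\,\theta'ay\tau.$$

Here $\theta'ay\tau$ is a $yv'$-ending, which proves the claim.

Suppose first that $R$ in (7) is a free stem. If $v=\lambda$, then $aW=ac^pR\in L$ by (6). If $v\ne\lambda$, the loops at $r$ provide a path of value $(g(v),v)$, and $c^rR\in L$ by (6). Lemma 2 with $\eta=ac^p$ gives $aW\in L$.

Suppose next that $R$ has the form (8). Then

$$W=c^p\,\mu(g(vv_z))\,\#U\#\,\theta'',$$

where $\theta''=\rho(v_z)\tau\theta$ is a $vv_z$-ending. Since $z\notin H$, (2) and Lemma 1 provide a successful path of value $(g(vv_z),vv_z)$. If $f$ is its last state, then $c^f\#U\#\in L$ by (iii). Lemma 2 with $\eta=ac^p$ again gives $aW\in L$. ∎

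It remains to pass to two letters and to exhibit the derivation. Let $\varphi$ be the morphism that fixes $S$ and $a$ and sends the $j$th letter of $\Gamma\setminus\{a\}$ to $ba^jb$. The images of the letters of $\Gamma$ form a prefix code, so $\varphi$ is injective on $\Gamma^*$. Applying $\varphi$ to all productions of a $z$-grammar gives a grammar for $\varphi(L)$. By Lemmas 5 and 6,

$$a\varphi(L)\subseteq\varphi(L)\quad\text{if and only if}\quad z\notin H. \tag{9}$$

Put $P=\varphi(P_0)$. The derivation $D_0$ begins with

$$S\Rightarrow SS\Rightarrow SaS\Rightarrow aaaS.$$

It continues by applying every production of $P$ other than $S\to aa$ once, in some fixed order. Each word from $aaaS$ on contains exactly one $S$. Denote the last word by $\alpha S\alpha'$. For $w\in\{a,b\}^+$, let $D_w$ be $D_0$ followed by the step $\alpha S\alpha'\Rightarrow\alpha w\alpha'$.

From the second step we can infer $S\to Sa$ and $S\to aS$, and from the third only $S\to aa$. Every other step starts from a word with one nonterminal and is therefore not ambiguous. One of these steps yields $S\to Sa$, which thus belongs to every inferred grammar. Hence exactly two grammars are inferred from $D_w$:

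$$G_1:\quad P\cup\{S\to SS,\ S\to w\},$$

$$G_2:\quad P\cup\{S\to SS,\ S\to w,\ S\to aS\}.$$

Given $z$, let $w$ be the image under $\varphi$ of the right side of (5) with $\sigma=aa$. By (9), $G_1$ and $G_2$ are equivalent if and only if $z\notin H$. Inequivalence of context-free grammars is recursively enumerable, since membership is decidable. This proves our main result.

**Theorem 1.** *There is a fixed derivation $D_0$ of the form (1), with the single nonterminal $S$ and the terminals $a,b$, that has the following properties. For each $w\in\{a,b\}^+$, appending the step $\alpha S\alpha'\Rightarrow\alpha w\alpha'$ gives a proper derivation $D_w$. Its only ambiguous step is $SS\Rightarrow SaS$, and its only nonterminal-increasing step is the first one. The set of those $w$ for which the two context-free grammars inferred from $D_w$ are equivalent is $\Pi_1$-complete, and hence undecidable.*

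The numbers in Theorem 1 cannot be lowered. Over one terminal letter, context-free languages are effectively regular by Parikh's theorem [9], so equivalence is decidable. A derivation of order zero admits at most one inferred grammar. Finally, in a proper derivation without nonterminal-increasing steps every word contains at most one nonterminal, so its order is zero.

**6. One terminating production.** The grammars of Theorem 1 have two terminating productions, $S\to aa$ and $S\to w$. One suffices if the last two words of the derivation are allowed to vary. For $w,w'\in\{a,b\}^+$, continue $D_0$ by

$$\alpha S\alpha'\Rightarrow\alpha wSw'\alpha'\Rightarrow\alpha w\,aa\,w'\alpha'.$$

The inferred grammars are $G_1$ and $G_2$ above, with $S\to wSw'$ in place of $S\to w$.

We may also delete the first word $S$ of this derivation. The derivation is then no longer proper, but $S\to SS$ disappears and both inferred grammars are linear. Statement (9) was proved for all four $z$-grammars. Using those with $\sigma=S$, we obtain the following result.

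**Theorem 2.** *There is a fixed finite set $P$ of linear productions, with the single nonterminal $S$, the terminals $a,b$ and the single terminating production $S\to aa$, for which the following problem is $\Pi_1$-complete. Given $w,w'\in\{a,b\}^+$, are the grammars*

$$P\cup\{S\to wSw'\}\qquad\text{and}\qquad P\cup\{S\to wSw',\ S\to aS\}$$

*equivalent? These grammars are inferred from one derivation of order one and of fixed length. The same assertions hold when $S\to SS$ is added to both grammars, and then the derivation can be taken to be proper.*

**7. Ambiguity of the inferred grammars.** We turn to the question raised after Theorem 4 of [5]. We need a simple observation about ambiguous steps.

Two different productions $A\to\gamma$ and $B\to\delta$ inferred from one step must rewrite different occurrences of nonterminals. Let the occurrence of $A$ be the left one, and let $\xi$ be the word between the two. Then

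$$\gamma\,\xi B=A\,\xi\,\delta,$$

and so $|\gamma|=|\delta|$. If both words were empty, counting letters would give $A=B$, and the productions would coincide. Hence

$$\gamma\text{ begins with }A,\qquad\delta\text{ ends with }B. \tag{10}$$

Let now $G_A$ and $G_B$ be reduced grammars with start symbols $A,B$, disjoint nonterminal alphabets and nonempty languages $L_A,L_B$. We may assume that no production contains its left side in its right side. Indeed, each production $E\to\gamma$ can be replaced by $E\to E'$ and $E'\to\gamma$, with its own new nonterminal $E'$. This affects neither the languages nor unambiguity.

Let $k\geq2$ be the total number of productions of $G_A$ and $G_B$. Take new nonterminals $S,S_1,S_2,C,N$ and new terminals $\#,d$. Let $Q$ consist of the productions of $G_A$ and $G_B$ together with

$$S\to S_1S_2(dCd)^k,\qquad S_1\to\lambda,\qquad S_2\to\lambda,$$

$$N\to\#\mid\#\#\mid\#N\#,\qquad C\to S_1dNdA\mid NdS_2dB.$$

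Begin a derivation with

$$S\Rightarrow S_1S_2(dCd)^k\Rightarrow S_1\#S_2(dCd)^k.$$

Continue it to a terminal word by productions of $Q$, using each one other than that for $S$ at least once. This is possible because one copy of $C$ is available for each production of $G_A$ and $G_B$, and at least two copies of $N$ arise.

No right side in $Q$ begins or ends with the corresponding left side. By (10), only the second step is ambiguous. It is nonterminal-nonincreasing, and the inferred grammars are

$$G_1:\ Q\cup\{S_1\to S_1\#\},\qquad G_2:\ Q\cup\{S_2\to\#S_2\}.$$

In these grammars $C$ generates, respectively,

$$K_1=\#^*d\,\#^+d\,L_A\ \cup\ \#^+dd\,L_B,\qquad K_2=d\,\#^+d\,L_A\ \cup\ \#^+d\,\#^*d\,L_B,$$

and $L(G_i)=\#^*(dK_id)^k$. Every word of $K_i$ contains exactly two letters $d$, so this factorization of a word of $L(G_i)$ is unique. In particular, $G_1$ and $G_2$ are equivalent if and only if $K_1=K_2$.

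If $K_1=K_2$, the words beginning with $\#d\#d$ show that $L_A=L_B$. If $L_A=L_B$, both $K_1$ and $K_2$ equal $\{\#^id\#^jd\mid i+j>0\}L_A$.

Both unions above are disjoint. In $K_1$ the two parts are distinguished by whether the second block of $\#$'s is empty, and in $K_2$ by whether the first block is. The nonterminals $N,S_1,S_2$ generate their languages unambiguously, and in each grammar one of $S_1,S_2$ generates only $\lambda$. Thus any ambiguity must come from $G_A$ or $G_B$, and we have the following answer to the question of [5].

**Theorem 3.** *From reduced context-free grammars $G_A$ and $G_B$ with nonempty languages, one can construct a proper derivation of order one, whose ambiguous step is nonterminal-nonincreasing, with the following properties. The two inferred grammars are equivalent if and only if $G_A$ and $G_B$ are. They are both unambiguous whenever $G_A$ and $G_B$ are.*

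For unambiguous inferred grammars, the problem of [5, Theorem 4] is therefore exactly as hard as the equivalence problem for all unambiguous context-free grammars. To our knowledge that problem is open, see [8], and we do not settle it. With one nonterminal, however, ambiguity is necessary for undecidability.

**Theorem 4.** *Consider derivations of order one with a single nonterminal, in which the ambiguous step is nonterminal-nonincreasing. Equivalence is decidable for pairs of unambiguous context-free grammars inferred from such a derivation.*

*Proof.* We may assume that the two grammars have different production sets. By (10) and the assumption on the ambiguous step, these sets are

$$Q\cup\{S\to Sx\}\qquad\text{and}\qquad Q\cup\{S\to yS\},$$

where $x,y$ are nonempty terminal words and $Q$ comes from the other steps. At most one of $S\to Sx$ and $S\to yS$ lies in $Q$. Let $F$ be the regular set of all prefixes of powers of $y$. We claim that if both grammars generate the same language $L$, then $L\subseteq F$.

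Suppose that $S\to Sx$ lies in $Q$, and let $W\in L$. Then $yW\in L$ has two derivation trees in the second grammar. One begins with $S\to yS$, and the other is a tree of the first grammar. This is impossible, so $L$ is empty. The case where $S\to yS$ lies in $Q$ is symmetric.

Suppose that neither production lies in $Q$. Let $M$ be the set of words obtained from right sides in $Q$ by replacing each occurrence of $S$ by some word of $L$. By unambiguity, $L$ is the disjoint union of $M$ and $Lx$, and also of $M$ and $yL$. Hence $Lx=yL$, and $Lx^j=y^jL$ for all $j$. Taking $j$ large, we see that each word of $L$ is a prefix of a power of $y$. This proves the claim.

The algorithm first tests whether both languages are contained in the regular set $F$. If not, the grammars are inequivalent. Otherwise, since $F$ contains just one word of each length, it suffices to compare the sets of word lengths of the two languages. These sets are effectively ultimately periodic by [9]. ∎

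**References**

[1] Ginsburg, S., and S. Greibach: Deterministic context free languages. Information and Control 9, 1966, 620–648. (Background on deterministic and unambiguous languages.)

[2] Griffiths, T. V.: The unsolvability of the equivalence problem for Λ-free nondeterministic generalized machines. J. Assoc. Comput. Mach. 15, 1968, 409–413.

[3] Halava, V., and T. Harju: Undecidability of the equivalence of finite substitutions on regular language. RAIRO Theor. Inform. Appl. 33, 1999, 117–124.

[4] Hopcroft, J. E., and J. D. Ullman: Introduction to Automata Theory, Languages, and Computation. Addison-Wesley, 1979.

[5] Horváth, S., E. Kinber, A. Salomaa and S. Yu: Decision problems resulting from grammatical inference. Ann. Acad. Sci. Fenn. Ser. A I Math. 12, 1987, 287–298.

[6] Karhumäki, J., and L. P. Lisovik: The equivalence problem of finite substitutions on $ab^*c$, with applications. ICALP 2002, Lecture Notes in Computer Science 2380, Springer, 2002.

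[7] Kunc, M.: The simplest language where equivalence of finite substitutions is undecidable. FCT 2007, Lecture Notes in Computer Science 4639, Springer, 2007.

[8] Makarov, V.: Why the equivalence problem for unambiguous grammars has not been solved back in 1966? arXiv:2212.03786, 2022.

[9] Parikh, R. J.: On context-free languages. J. Assoc. Comput. Mach. 13, 1966, 570–581.
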